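# A Stopping-Distance Proof of Safety for Heterogeneous Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ames and Egerstedt showed that double-integrator robots with different acceleration limits stay safe when each enforces barrier constraints only against its neighbors. This paper gives a short direct proof. Once a closing pair exceeds its stopping distance, the speed limits make the two robots mutual neighbors and the constraints make each of them brake fully. The stopping margin therefore cannot become negative. The same argument covers unequal sensing radii, time-varying gains and conservative estimates of acceleration limits. It assumes Euclidean speed bounds and controls that satisfy the constraints along the trajectory. At or below the safety distance, where the original constraint is undefined, closing robots are required to brake. This rule is never invoked for strictly safe initial states with the original radii and bounded gains. Feasibility of the constraints is not claimed.

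## I. INTRODUCTION

A safety filter for a large team of robots has to work with local information. Each robot sees only nearby robots, chooses its own gain, and may not know how hard the others can brake. Wang, Ames and Egerstedt [1] designed barrier certificates for this setting, building on [2]; see also [3]. Their central theorem [1, Section IV-A] says that safety is preserved when every robot enforces constraints only inside its own neighbor disk.

The proof in [1] has three cases, according to whether neither, one or both robots of a pair see the other. The first two use a worst-case estimate of the barrier's derivative, for which the reader is referred to [2]. The third uses a lemma that averages the two gains. The invariance theorem of [4] then gives safety. Unknown acceleration limits need another lemma, with an argument about switches between approaching and receding motion.

The closest later argument we know is that of Wu et al. [5]. They observe that the barrier is positive when a constraint is activated beyond the stopping distance (their Lemma 11), and they apply the comparison lemma between consecutive switches (their Proposition 5). This assumes finitely many switches on bounded intervals and a strictly safe initial state, and it is formulated with a common sensing radius and gain. Constraints that switch with the sensing range were also treated in [6].

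The proof given here uses one observation: *outside the safe set, the certificate of [1] makes each robot of a closing pair supply its full deceleration, whatever its gain and its conservative estimate.* It is then enough to check the sign of one derivative. We need no estimate on robots that ignore each other, no averaged gain, no comparison equation and no induction over switches. We do not even differentiate the square-root barrier in the invariance proof.

The individual ingredients have precedents. The stopping margin is the quantity from which [1] derives its barrier, and its one-sided form appears in [7, (28)]. Braking whenever a safe distance is violated is the principle of [8]. Checking a derivative only outside a set is classical; see [9, Theorem 1] and [10, Theorem 2, case 2]. From [5] we credit the stopping-distance radius, the rule of braking where the barrier is undefined, and a counterpart of our observation: inside the safe set, the constraint asks for at most full braking (their Lemma 3). Our contribution is the resulting direct proof of the whole heterogeneous theorem.

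Section II recalls the sign test. Section III states the certificates and rewrites them as braking requirements. Section IV proves the theorem and then a separate bound on the clearance. Section V gives examples that explain the hypotheses, and Section VI concludes.

## II. Background: A Sign Test for Invariance

The following elementary fact is the only invariance principle we use.

**Lemma II.1.** *Let $F$ be locally absolutely continuous on $[0,T)$ with $F(0)\ge0$. If $\dot F(t)\ge0$ for almost every $t$ at which $F(t)<0$, then $F\ge0$ on $[0,T)$.*

*Proof.* Suppose $F(t_1)<0$, and let $t_0$ be the last zero of $F$ before $t_1$. Then $F<0$ on $(t_0,t_1]$, so $F(t_1)=\int_{t_0}^{t_1}\dot F\,dt\ge0$, a contradiction. ∎

## III. Heterogeneous Safety Barrier Certificates

This section sets out the model and the constraints of [1].

### A. Problem Formulation

Agents $i\in\mathcal M=\{1,\dots,N\}$ move in the plane on a time interval $[0,T)$, $T\le\infty$, according to

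$$\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=\mathbf u_i,\qquad \|\mathbf v_i\|\le\beta_i .\tag{1}$$

Agent $i$ has acceleration limit $\alpha_i>0$. The norm in which this limit is imposed plays no role, since we only need $\mathbf u_i$ to be locally integrable.

Throughout, $\|\cdot\|$ is Euclidean. The model of [1] also permits a speed limit in a $p$-norm. For $p\le2$ this implies the bound in (1). For $p>2$, $\beta_i$ must be multiplied by $2^{1/2-1/p}$, and Example 2 shows that the theorem is false without such a conversion.

Fix a safety distance $D_s>0$ and a pair $i\ne j$. Write $\Delta\mathbf p=\mathbf p_i-\mathbf p_j$ and $\Delta\mathbf v=\mathbf v_i-\mathbf v_j$, and put

$$r=\|\Delta\mathbf p\|,\qquad \mathbf n=\Delta\mathbf p/r,\qquad A=\alpha_i+\alpha_j,\qquad B=\beta_i+\beta_j .$$

The *clearance* and the *closing speed* are

$$d=r-D_s,\qquad c=-\mathbf n^T\Delta\mathbf v .$$

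Thus $\dot d=-c$ and $c\le B$. The barrier of [1] is $h_{ij}=s-c$, where $s=\sqrt{2Ad}$. Its safe set is $\mathcal C_{ij}=\{d\ge0,\ c\le s\}$. With $c_+=\max\{c,0\}$, the same set is described by the *stopping margin* $E$:

$$\mathcal C_{ij}=\{E\ge0\},\qquad E=2Ad-c_+^2 .\tag{2}$$

Unlike $h_{ij}$, the function $E$ is continuously differentiable at every state with $r>0$.

*Definition 1:* The swarm is *safe* if every pair $i\neq j$ is in $\mathcal C_{ij}$ at all times. In particular, all distances are then at least $D_s$.

### B. Decentralized Certificates as Braking Requirements

Agent $i$ has a gain $\gamma_i\ge0$ and a conservative estimate $\alpha_{ij}\in[0,\alpha_j]$ of the limit of agent $j$. Both may vary with time, and $\alpha_{ij}=\alpha_j$ is the case of known limits. Set $A_i=\alpha_i+\alpha_{ij}$ and $s_i=\sqrt{2A_id}$, so that $s_i\le s$. The constraint that [1] imposes on agent $i$ (its Strategy C) is

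$$-\Delta\mathbf p^T\mathbf u_i+\frac{\Delta\mathbf p^T\Delta\mathbf v}{r^2}\,\Delta\mathbf p^T\mathbf v_i-\Delta\mathbf v^T\mathbf v_i\le\frac{\alpha_i}{A_i}\left(\gamma_i(s_i-c)^3r+\frac{\sqrt{A_i}\,\Delta\mathbf p^T\Delta\mathbf v}{\sqrt{2d}}\right).\tag{3}$$

Agent $j$ uses the same formula with the indices exchanged.

Define the *braking* of each agent as the rate at which it reduces its own part of the closing speed:

$$b_i=\frac{\mathrm d}{\mathrm dt}(\mathbf n^T\mathbf v_i),\qquad b_j=\frac{\mathrm d}{\mathrm dt}(-\mathbf n^T\mathbf v_j),\qquad b_i+b_j=-\dot c .$$

Since $\dot{\mathbf n}=(\Delta\mathbf v-\mathbf n\mathbf n^T\Delta\mathbf v)/r$, the left side of (3) is $-rb_i$. Dividing by $-r$ and using $\Delta\mathbf p^T\Delta\mathbf v=-rc$ shows that (3) is equivalent to

$$b_i\ \ge\ \alpha_i\,\frac{c}{s_i}+\frac{\alpha_i\gamma_i}{A_i}\,(c-s_i)^3 .\tag{4}$$

The constraint is undefined for $d\le0$. We complete it there with the braking rule also used in [5].

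*Definition 2:* Agent $i$ *obeys its certificate* against $j$ at a given time if (3) holds in case $d>0$, and $b_i\ge\alpha_i$ in case $d\le0<c$. Nothing is required otherwise.

An agent that satisfies (3) obeys its certificate. Definition 2 therefore admits every trajectory that satisfies the constraints of [1], and it does so without presupposing that $d$ stays positive.

Finally, in [1] agent $i$ enforces (3) when $r\le D^i_{\mathcal N}$, where, for $\gamma_i>0$,

$$D^i_{\mathcal N}=D_s+\frac{1}{2(\alpha_i+\alpha_{\min})}\left(\sqrt[3]{\frac{2(\alpha_i+\alpha_{\min})}{\gamma_i}}+\beta_i+\beta_{\max}\right)^2 .\tag{5}$$

Here $\alpha_{\min}\ge0$ is a lower bound on the other agents' acceleration limits, and $\beta_{\max}$ is an upper bound on their speed limits. Because $\alpha_i+\alpha_{\min}\le A$ and $\beta_i+\beta_{\max}\ge B$, both $D^i_{\mathcal N}$ and $D^j_{\mathcal N}$ exceed

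$$R_{ij}=D_s+\frac{B^2}{2A}.\tag{6}$$

## IV. Safety with Local Sensing and Unknown Parameters

### A. Invariance of the Safe Set

**Theorem IV.1.** *Let agents $i$ and $j$ follow (1), with nonnegative gains and conservative estimates as in Section III-B. Suppose that both obey their certificates at almost every time at which $r<R_{ij}$. If the pair starts in $\mathcal C_{ij}$, it remains in $\mathcal C_{ij}$ on $[0,T)$.*

*In particular, a swarm whose pairs all start in their safe sets is safe if every agent obeys its certificates against the agents within its own radius (5).*

*Proof.* Work on the largest initial interval on which $r>0$. There $E$ is locally absolutely continuous, and almost everywhere

$$\dot E=-2Ac+2c_+(b_i+b_j).$$

Consider a time at which $E<0$, excluding a null set. If $c\le0$, then $\dot E\ge0$. If $c>0$, then

$$2Ad<c^2\le B^2 .$$

Hence $r<R_{ij}$, and both agents obey their certificates. When $d>0$, the same inequality gives $c>s\ge s_i$, so (4) yields $b_i\ge\alpha_i$. When $d\le0$, Definition 2 gives $b_i\ge\alpha_i$ directly. Likewise $b_j\ge\alpha_j$, and so

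$$\dot E=2c\,(b_i+b_j-A)\ge0 .$$

By Lemma II.1, $E\ge0$. Thus $r\ge D_s$ on the interval, which by continuity is all of $[0,T)$. The statement about the swarm follows because both radii (5) exceed $R_{ij}$. ∎

With $\alpha_{ij}=\alpha_j$, this gives the neighbor theorem of [1]. Enforcing the constraints at all distances gives its two lemmas on unequal gains and on conservative estimates. Gains and estimates may change arbitrarily often within their allowed ranges, because $E$ does not contain them.

The proof also covers the centralized constraint of [1], which in our notation reads

$$b_i+b_j\ge A\,\frac cs+\gamma(c-s)^3 .$$

This gives $b_i+b_j\ge A$ whenever $d>0$ and $c>s$, which is all that the proof takes from (4). Strategies A and B of [1] are covered too, since the two constraints of each strategy add up to the centralized one.

### B. Clearance from a Strictly Safe Start

The next result is a supplement and is not needed for Theorem IV.1. It shows that a strictly safe pair with bounded gains and the radii (5) never reaches the states where (3) is undefined. No braking rule is assumed.

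**Proposition IV.2.** *Let agents $i$ and $j$ follow (1), with conservative estimates and nonnegative gains satisfying $\gamma_i+\gamma_j\le\Gamma$. Let $R>R_{ij}$ be a constant, and suppose that both agents satisfy (3) at almost every time at which $D_s<r<R$. If $d(0)>0$ and $h_{ij}(0)>0$, then for all $t\in[0,T)$ we have $h_{ij}(t)>0$ and*

$$d(t)\ge\frac{m^2}{2A\,(1+2\Gamma m^2t)},$$

*where $m=\min\{\,s(0)-c_+(0),\ \sqrt{2A(R-D_s)}-B\,\}>0$.*

For the radii (5) with bounded gains, one can take $R$ to be the infimum over time of $\min\{D^i_{\mathcal N},D^j_{\mathcal N}\}$.

*Proof.* Put $H=s-c_+$, and let $[0,\tau)$ be the largest initial interval on which $d>0$ and $H>0$. There $H$ is locally absolutely continuous. We claim that $\dot H\ge-\Gamma H^3$ at almost every time at which $H<m$.

At such a time $s<m+B\le\sqrt{2A(R-D_s)}$, so $r<R$ and both constraints are in force. Suppose first that $c>0$. Since $s_i\le s$ and $\alpha_i\le A_i$, inequality (4) gives $b_i\ge\alpha_ic/s-\gamma_iH^3$, and likewise for $j$. Hence

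$$\dot H=-Ac/s+b_i+b_j\ge-\Gamma H^3 .$$

If $c\le0$, then $c_+$ is at its minimum, so its derivative is zero if it exists. In that case $\dot H=-Ac/s\ge0$, and the claim is proved.

Now let $F=m^{-2}+2\Gamma t-H^{-2}$. We have $F(0)\ge0$. Where $F<0$ we have $H<m$, and thus $\dot F=2\Gamma+2\dot H/H^3\ge0$ almost everywhere. Lemma II.1 gives

$$2Ad=s^2\ge H^2\ge\frac{m^2}{1+2\Gamma m^2t}\qquad\text{on }[0,\tau).$$

Neither $d$ nor $H$ can therefore reach zero in finite time, so $\tau=T$. Finally, $h_{ij}\ge H>0$. ∎

## V. Examples

Three head-on encounters explain the hypotheses of Theorem IV.1.

*Example 1 (the radius cannot be reduced).* Let the agents start at distance $R_{ij}$ and coast toward each other at speeds $\beta_i,\beta_j>0$. Then $E(0)=0$ and $\dot E=-2AB<0$. If both use a radius smaller than $R_{ij}$, the pair leaves $\mathcal C_{ij}$ before either constraint is activated. So (6) is the smallest common radius for which the theorem holds.

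*Example 2 (speeds must be measured in the Euclidean norm).* Take two agents with acceleration limit $1$, a common gain $\gamma$, and speed limit $1$ in a $p$-norm with $p>2$. Along a diagonal, each can move at Euclidean speed $\kappa=2^{1/2-1/p}>1$. Coasting head-on at this speed, they leave $\mathcal C_{ij}$ as soon as $d<\kappa^2$. Formula (5) with the unconverted limits activates the constraints only at $d=(\sqrt[3]{4/\gamma}+2)^2/4$. This is less than $\kappa^2$ when $\gamma$ is large.

*Example 3 (the closed safe set needs a rule at contact).* Let the estimates be exact. For a small $t_*>0$, let the agents approach head-on with speeds $\alpha_i(t_*-t)$ and $\alpha_j(t_*-t)$ and clearance $d=A(t_*-t)^2/2$. For $t<t_*$ we have $c=s$, $b_i=\alpha_i$ and $b_j=\alpha_j$, so both constraints (4) hold with equality. At time $t_*$ the pair reaches $d=0$, where (3) is undefined. Without a further rule, the agents could then accelerate into each other.

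## VI. Conclusion and Future Work

For a closing pair outside the safe set, the certificates of [1] demand full braking from both agents, and the speed limits ensure that both certificates are active. These two facts prove the heterogeneous safety theorem, including its extensions to unequal gains and conservative estimates.

As in [1], the guarantee concerns trajectories along which the constraints and the speed limits are met. It does not say that admissible controls always exist. With three robots, collision can be unavoidable even though all pairwise barriers are positive [5, Proposition 7]. Finding large sets of initial states from which these certificates stay feasible, and avoiding deadlock, are separate problems that this paper does not address.
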